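# The Minimax Regret of Online Generative Model Selection, for Every Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Leung and Farnia cast the choice among generative models as a bandit problem. Each arm is valued by a nonlinear functional of its distribution, such as the Fréchet Distance (FD) or the Inception Score (IS). We determine the minimax regret of this problem, up to universal constants, for every bounded score whose values form an interval on a dominated class of models. With $G$ models and $T$ steps, the regret has the order of an offline risk for a single model: estimate its score from fewer than $n$ samples, pay $Gn$ per unit of overestimate and $T$ per unit of underestimate, and take the worst $n\le T/G$. An upper confidence bound (UCB) policy always attains this order. For IS with $d$ classes, the minimax regret is $\Theta(d\min\{T,\sqrt{GT\log d}+Gd/\log d\})$. For FD with bounded embeddings and any reference, it is of order $T$ times the best offline error from $T/G$ samples.

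## 1 INTRODUCTION

Generative models are ranked by scores computed from their samples, and the samples are expensive. Hu, Leung and Farnia (2025) proposed to draw them adaptively and to measure the waste by regret. Their algorithms add a hand-derived bonus to an empirical score. They obtain regret $\widetilde O(T^{3/4})$ for FD, and regret $\widetilde O(\sqrt T)$ for IS with a prefactor $e^{\widetilde O(d)}$.

This leaves open what online selection really costs, and whether optimism is the right principle. Classical bandit theory does not settle either question. No reward is observed, and empirical scores have large biases that depend on the model. A policy might cancel these biases by comparing models directly, or use what it learns from one model to judge another.

We show that such devices gain at most a constant factor in the worst case. For a score $F$, the minimax regret has the order of

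$$
V(G,T)=\max_{1\le n\le T/G}\ \inf_{U_n}\ \sup_P\ \mathbb E_P\Big[Gn\,\big(U_n-F(P)\big)_+ + T\,\big(F(P)-U_n\big)_+\Big],\tag{1}
$$

where $U_n$ ranges over estimators that see $n-1$ samples of one model $P$. Overestimates keep up to $G$ poor models in play for $n$ steps each. An underestimate can lose the best model for all $T$ steps.

The main step converts an arbitrary policy into a score for a single model. We hide the model among simulated competitors and let the policy compare it with a model of known score $v$. We then measure the set of values $v$ against which it keeps being sampled. Our contributions are:

- A proof that (1) gives the minimax regret, and that a UCB policy attains it, with constants independent of the score, the dimension, $G$ and $T$.
- An extension of the optimality of UCB to generator-dependent regret bounds.
- A constant-factor equivalence between online selection and offline evaluation for FD, with explicit $\sqrt T$ bounds.
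- The minimax regret for IS, for all $d$, $G$ and $T\ge G$.

## 2 RELATED WORK

**Online selection of generative models.** Rezaei et al. (2025) and Dibaei Nia and Farnia (2026) compete with mixtures of models. The latter obtain $\widetilde O(\sqrt T)$ regret for FD under eigenvalue and interiority conditions. These are upper bounds for particular scores, as are the bounds of Hu et al.

**Bandits with functional objectives.** Tran-Thanh and Yu (2014) study best-arm identification for general functionals. Closest to our work, Kock et al. (2022) develop a minimax regret theory for functionals that are Lipschitz in the distribution function. Chang and Tan (2022) prove asymptotic optimality of Thompson sampling for risk functionals. Weinberger and Yemini (2023) give UCB policies for entropy.

**General theories of regret.** The upper and lower bounds of Foster et al. (2021) and F. Chen et al. (2024) cover far more general decision problems, but they do not match within universal constants. When arms share parameters, optimism can be far from optimal (Lattimore and Szepesvári, 2017).

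**Offline evaluation.** Chong and Forsyth (2020) document the bias of FD and IS. Z. Chen et al. (2026) give a sample-optimal FD estimator for Gaussian embeddings. Our offline calculations adapt the polynomial approximation and moment matching methods of Jiao et al. (2015) and Wu and Yang (2016). The $d/\log d$ threshold for entropy is due to Valiant and Valiant (2011).

**Techniques.** Calibrating an arm against a known one is the idea of Gittins (1979), and Theorem 2 is an approximate frequentist counterpart of his index theorem. Our upper bound builds on the MOSS analysis of Audibert and Bubeck (2009) and the robust indices of Bubeck, Cesa-Bianchi and Lugosi (2013). Hiding one input among independent copies is a standard direct-sum device (see Göös et al., 2018). Summing threshold decisions into an estimate appears in Langford and Zadrozny (2005).

## 3 PRELIMINARIES

The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Estimators and policies may be randomized.

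### 3.1 Inception Score

We identify a generated sample with the probability vector $X$ on $d\ge2$ classes that the classifier assigns to it. With $H$ the Shannon entropy,

$$\mathrm{IS}(P)=\exp\{H(\mathbb E_PX)-\mathbb E_PH(X)\}\in[1,d].$$

### 3.2 Fréchet Distance

Here a sample is an embedding $X\in\mathbb R^d$ with covariance $\Sigma$. The real data have known mean $\mu_{\rm r}$ and covariance $\Sigma_{\rm r}$. Then

$$\mathrm{FD}(P)=\mathbb E_P\|X-\mu_{\rm r}\|^2+\operatorname{Tr}\Sigma_{\rm r}-2\Phi(\Sigma),\qquad \Phi(\Sigma)=\operatorname{Tr}\big[(\Sigma_{\rm r}^{1/2}\Sigma\Sigma_{\rm r}^{1/2})^{1/2}\big].$$

The score to be maximized is $-\mathrm{FD}$.

## 4 ONLINE SELECTION UNDER A GENERAL SCORE

Fix a class $\mathcal P$ of distributions and a bounded, nonconstant score $F:\mathcal P\to\mathbb R$. Let $T\ge G\ge2$ and $m=T/G$. An instance is a tuple $(P_1,\dots,P_G)\in\mathcal P^G$. We write $P_*$ for its first optimal model and $\Delta_g=F(P_*)-F(P_g)$.

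At step $t$, a policy picks $g_t$ and sees a fresh sample of $P_{g_t}$. A batch of $b$ samples counts as one sample of $P_{g_t}^{\otimes b}$. The regret is $\mathbb E\sum_{t\le T}\Delta_{g_t}$, and $R^*(G,T)$ is its minimax value.

A *UCB policy* is specified by statistics $I_0,I_1,\dots$, where $I_n$ depends on the first $n$ samples of one model. It always picks a model whose current statistic is largest.

The lower bounds use two assumptions.

- **(A1)** The set $F(\mathcal P)$ is an interval.
- **(A2)** All members of $\mathcal P$ have densities with respect to one $\sigma$-finite measure.

The first holds whenever $\mathcal P$ is convex and $F$ is continuous along mixtures. The second is automatic on a countable sample space, such as digital images or text.

**Theorem 1 (Minimax regret).** *Under (A1) and (A2),*

$$\tfrac1{42}V(G,T)\le R^*(G,T)\le520\,V(G,T).$$

*The upper bound needs neither assumption and is attained by the UCB policy in Algorithm 1.*

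Write $\ell_n(u,\nu)=Gn(u-\nu)_++T(\nu-u)_+$ for the loss in (1).

> **Algorithm 1: Score-UCB**
>
> **Require:** a number $W$ and estimators $U_n$, $n\le m$, with $\sup_P\mathbb E_P\ell_n(U_n,F(P))\le GW$.
>
> 1. Set $K=\lfloor\log_2m\rfloor$. For $k\ge0$, set $n_k=2^{\min(k,K)}$ and $r_k=2+(k-K)_+$.
> 2. Start every model in stage $0$ with index $+\infty$.
> 3. At each step, sample a model with the largest index.
> 4. When a model has collected $(2r_k-1)n_k$ samples during stage $k$, compute $2r_k-1$ independent copies of $U_{n_k}$ from them. Set its index to their median plus $8W/n_k$, and move it to stage $k+1$.

Hu et al. argue that bonuses should depend on the generator. The next theorem treats such guarantees. Given $B:\mathcal P\to(0,\infty)$, say that a policy *achieves* $B$ if its regret on every instance is at most

$$B(P_*)+\frac1G\sum_{g=1}^GB(P_g).$$

**Theorem 2 (Optimism matches generator-dependent bounds).** *Rescale $F$ to have infimum $0$ and supremum $1$, and assume (A2). Suppose that $B$ has a minimum $B_0$, attained for each rational $v\in(0,1)$ by a model $Q_v$ of score $v$.*

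*(a) If some policy achieves $B$, then a UCB policy achieves $360B$.*

*(b) If some policy achieves $B$, then there are estimators $U_n$, $n\le T$, using $n-1$ samples, with $\mathbb E_P\ell_n(U_n,F(P))\le84B(P)$ for all $P$.*

*(c) Conversely, such estimators with risk at most $B(P)$ yield a UCB policy that achieves $CB\log\log(8T)$.*

The hypothesis on $B$ asks for an easy model at each score level. Given any such family $(Q_v)$ on which $B$ is bounded, it can be arranged by replacing $B$ with $\max\{B,\sup_vB(Q_v)\}$.

Let $\varepsilon(n)=\inf_{\widehat F}\sup_P\mathbb E_P|\widehat F-F(P)|$ be the ordinary minimax error from $n$ samples.

**Corollary 1 (Selection and evaluation).** *Under (A1) and (A2), the following hold. The upper bounds in (b) and (c) need neither assumption.*

*(a) For integers $m\ge1$, $R^*(G,Gm)\asymp G\,R^*(2,2m)$.*

*(b) With $\mathcal E=G\max_{1\le n\le m}n\,\varepsilon(n-1)$, we have $\mathcal E/42\le R^*(G,T)\le C\mathcal E\log(em)$. In particular, $R^*(G,T)\ge cT\varepsilon(\lfloor m\rfloor)$.*

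*(c) Suppose that estimators $\widehat F_k$ from $k$ samples satisfy $\mathbb E_P(|\widehat F_k-F(P)|-\beta_k)_+\le\eta_k$ for all $P$, where $\beta_k\ge0$. Then for every integer $r\ge2$,*

$$R^*(G,T)\le CrG\max_{0\le k\le m-1}(k+1)\Big[\beta_k+\eta_k\Big(\frac m{k+1}\Big)^{1/r}\Big].$$

**Remark 1 (The asymmetry in (1) is necessary).** Let $P_\theta$ be uniform on $[0,\theta]$, with $\theta\in[1,2]$. The scores $\theta$ and $-\theta$ have the same $\varepsilon(n)$, but different regret.

For $-\theta$, the estimator $-\max\{1,X_1,\dots,X_{n-1}\}$ never underestimates, and gives $V\le2G$.

For $\theta$, take $n=1+\lfloor\frac12\log_2m\rfloor\le\sqrt m$. Then $P_2^{\otimes(n-1)}\ge m^{-1/2}P_1^{\otimes(n-1)}$. The risks at $\theta=1$ and $\theta=2$ therefore sum to at least $G\,\mathbb E_1[n(U-1)_++\sqrt m(2-U)_+]\ge Gn$.

The regrets are thus $\Theta(G)$ and $\Theta(G\log(em))$, the two ends of Corollary 1(b).

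**Remark 2 ((A1) cannot be dropped).** Let $\mathcal P$ consist of Bernoulli$(1/3)$ and Bernoulli$(2/3)$, scored by the mean. The same change of measure gives $V(2,T)\ge c\log T$. Yet bounded regret is possible (Bubeck, Perchet and Rigollet, 2013).

Appendix A proves the results of this section.

## 5 FRÉCHET DISTANCE-BASED SELECTION

FD has a scaling property that removes the logarithm in Corollary 1(b).

**Theorem 3 (Minimax regret for FD).** *Let $\mathcal P$ contain all distributions on the unit ball of $\mathbb R^d$. For every reference with $\|\mu_{\rm r}\|\le1$ and $\operatorname{Tr}\Sigma_{\rm r}\le1$,*

$$R^*(G,T)\asymp T\,\varepsilon(\lfloor T/G\rfloor).$$

*Moreover, with $\rho=\operatorname{Tr}[\Sigma_{\rm r}^{1/2}]$,*

$$c\Big(1+\frac{\rho}{\sqrt{\log(ed)}}\Big)\sqrt{GT}\ \le\ R^*(G,T)\ \le\ C(1+\rho)\sqrt{GT},$$

*where the lower bound assumes $T\ge Gd$.*

The embeddings need not be Gaussian, and all covariances may be singular. The parameter $\rho$ also multiplies the $T^{3/4}$ term of Hu et al. The proof is in Appendix B.

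## 6 INCEPTION SCORE-BASED SELECTION

**Theorem 4 (Minimax regret for IS).** *Let $\mathcal P$ contain all distributions of probability vectors on $d$ classes. For $F=\mathrm{IS}$,*

$$R^*(G,T)\asymp d\,\min\Big\{T,\ \sqrt{GT\log d}+\frac{Gd}{\log d}\Big\}.$$

*For $F=\log\mathrm{IS}$ and $T\ge Gd/\log d$,*

$$R^*(G,T)\asymp\sqrt{GT}\,\log d+\frac{Gd}{\log d}.$$

Bias therefore costs a fixed amount per model, with no factor $\log T$. The upper bounds use an explicit polynomial-time estimator. The lower bounds use only one-hot vectors, so the second formula also gives the minimax regret of the entropy bandit of Weinberger and Yemini (2023). The proof is in Appendix C.

## 7 CONCLUSION

Under (A1) and (A2), minimax-optimal online selection reduces to asymmetric estimation for one model, and optimism loses only a constant. Our results concern expected regret with a known horizon. For a general score, the optimal estimators in (1) need not be efficiently computable. We have not determined whether the factor $\log\log T$ in Theorem 2(c) is necessary, and the explicit bounds in Theorem 3 differ by a factor of up to $\sqrt{\log(ed)}$.

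## A PROOFS IN SECTION 4: GENERAL SCORES

Rescale so that $\inf F=0$ and $\sup F=1$. When one model $P$ is under discussion, write $\nu=F(P)$ and $B=B(P)$. For its index sequence, define

$$Z=\max_{n<T}(\nu-I_n)_+,\qquad \sigma(s)=\min\{n:I_n\le\nu+s\}\wedge T.$$

Lemma 1 in A.4 bounds the regret in terms of these two quantities.

We use the following fact repeatedly. If $2r-1$ independent variables each lie in a given half-line with probability at most $p$, then their median lies there with probability at most

$$\tbinom{2r-1}{r}p^r\le\tfrac14(4p)^r.\tag{2}$$

We also use $\int_0^\infty\min\{1,(a/s)^2\}\,ds=2a$.

### A.1 Proof of Theorem 1: Minimax Regret

**Lower bound.** A policy with worst-case regret $R$ achieves the constant function $B=R/2$. Assumption (A1) supplies the models $Q_v$. Theorem 2(b), proved below, gives $V\le42R$.

**Upper bound.** Run Algorithm 1 with $W=1.01V/G$. The term $n=1$ of (1) shows that $V\ge G/2$, so $W>1/2$. The estimators satisfy

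$$\mathbb E(U_n-\nu)_+\le W/n,\qquad\mathbb E(\nu-U_n)_+\le W/m.$$

Let $J_k$ be the index set at the end of stage $k$. By Markov's inequality and (2),

$$\mathbb E(\nu-J_k)_+\le\int_{8W/n_k}^\infty\frac14\Big(\frac{4W}{ms}\Big)^{r_k}ds=\frac{W}{m(r_k-1)}\Big(\frac{n_k}{2m}\Big)^{r_k-1}.$$

The terms with $k\le K$ sum to at most $W/m$, and the rest to at most $W/(4m)$. Hence $\mathbb EZ\le5W/(4m)$.

In the other direction, (2) gives $\mathbb P(J_k>\nu+16W/n_k)\le1/16$. Put $\epsilon=16W2^{-K}\le32W/m$ and let $\epsilon<s\le1/2$. Let $k$ be least with $16W2^{-k}\le s$. Then $1\le k\le K$ and $2^k\le32W/s$.

Each stage from $k$ onward ends with index at most $\nu+s$ with probability at least $15/16$, independently of the others. Stage $k$ has length $3\cdot2^k$, the earlier stages together are shorter, and consecutive lengths at most double. Therefore

$$\mathbb E\sigma(s)\le3\cdot2^k\Big(1+\sum_{i\ge0}8^{-i}\Big)\le\frac{224W}{s}.$$

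By Lemma 1, the regret is at most $(64+2.5+448)GW\le520V$. ∎

### A.2 Proof of Theorem 2: Generator-Dependent Bounds

**(1) The optimistic score.** Suppose that some policy achieves $B$. Fix an integer $M\ge10GT/B_0$ with $M\ge2$, and the grid $\Gamma=\{j/M:0<j<M\}$. Lemma 2 in A.4 gives a stopping time $\tau_v$ for each $v\in\Gamma$.

Deal the samples of a model in turn into three streams. Run $\tau_v$ on each stream with independent randomization, and let $\bar\tau_v$ be the median of the three results. All $v$ share the same streams. For $0\le n\le T/2$, define

$$S_n=\frac1M\,\#\{v\in\Gamma:\bar\tau_v>n\}.$$

This is nonincreasing in $n$ and uses only the first $3n$ samples. The times $\bar\tau_v$ need not be monotone in $v$.

Lemma 2, Markov's inequality and the bound $3p^2$ from (2) give

$$
\begin{aligned}
\mathbb P(\bar\tau_v\le T/2)&\le\Big(\frac{a}{\nu-v}\Big)^2&&\text{for }v<\nu,&\qquad a&=\frac{6\sqrt3B}{T},\\
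\mathbb P(\bar\tau_v>n)&\le\Big(\frac{a_n}{v-\nu}\Big)^2&&\text{for }v>\nu,&a_n&=\frac{6\sqrt3B}{G(n+1)}.
\end{aligned}
$$

Counting grid points gives

$$\nu-S_n\le\frac{1+\#\{v<\nu:\bar\tau_v\le T/2\}}M,\qquad S_n-y\le\frac{\#\{v>y:\bar\tau_v>n\}}M\quad(y\ge0).\tag{3}$$

If $f\ge0$ is nonincreasing and the points $s_i\ge s_0$ have spacing $1/M$, then $\frac1M\sum_if(s_i)\le f(s_0)/M+\int_{s_0}^\infty f$. Taking expectations in (3), with $y=\nu$, yields

$$\mathbb E\max_n(\nu-S_n)_+\le2a+\frac2M\le\frac{21B}T,\qquad\mathbb E(S_n-\nu)_+\le2a_n+\frac1M\le\frac{21B}{G(n+1)}.\tag{4}$$

**(2) Part (b).** Take $U_n=S_{\lfloor(n-1)/3\rfloor}$. Since $\lfloor(n-1)/3\rfloor+1\ge n/3$, its risk is at most $63B+21B$ by (4).

**(3) Part (a).** Take $I_n=S_{\lfloor n/3\rfloor}$, so that $\mathbb EZ\le21B/T$. For $s>2/M$, apply (3) with $y=\nu+s/2$ and use Markov's inequality:

$$\mathbb P(S_n>\nu+s)\le\frac2s\Big(\frac{4a_n^2}{Ms^2}+\frac{2a_n^2}s\Big)\le\frac{8a_n^2}{s^2}\le\Big(\frac{30B}{Gs(n+1)}\Big)^2.$$

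Hence

$$\mathbb E\sigma(s)\le3\sum_{n\le T/2}\mathbb P(S_n>\nu+s)\le\frac{180B}{Gs}.$$

Lemma 1 with $\epsilon=2/M$ bounds the regret by $B_0+42B(P_*)+\frac{360}G\sum_gB(P_g)$.

**(4) Part (c).** Let $K=\lfloor\log_2T\rfloor$ and $r=1+\lceil\log_2(K+1)\rceil$. In stage $j=0,\dots,K$, set the index to the median of $2r-1$ fresh copies of $U_{2^j}$. Stage $0$ uses no samples. By (2) and a union bound, $\mathbb P(Z>s)\le(8B/(Ts))^r$. Thus $\mathbb EZ\le16B/T$.

Fix $s>0$ and put $x=B/(Gs)$. Stage $j$ ends above $\nu+s$ with probability at most $\min\{1,(4x2^{-j})^2\}$. Charge $4r2^j$ when this happens. The charge covers the length of the next stage, or all $T$ steps if $j=K$. Therefore

$$\mathbb E\sigma(s)\le4r\sum_j2^j\min\{1,(4x2^{-j})^2\}\le64rx.$$

Lemma 1 with $\epsilon=0$ gives regret at most $32B(P_*)+\frac{128r}G\sum_gB(P_g)$. ∎

### A.3 Proof of Corollary 1

Part (a) holds because $V(G,Gm)/G$ does not depend on $G$. The lower bounds in (b) follow from $\ell_n(u,\nu)\ge Gn|u-\nu|$ for $n\le m$, and from the monotonicity of $\varepsilon$.

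For (c), fix $n\le m$ and let $k=\lfloor(n-1)/(2r-1)\rfloor$, so that $k+1\le n\le2r(k+1)$. Let $U_n$ be the median of $2r-1$ independent copies of $\widehat F_k$, plus $\beta_k+s_0$, where $s_0=4\eta_k(m/n)^{1/r}$.

By (2), the median misses $\nu$ by more than $\beta_k+s$ in a given direction with probability at most $\frac14(4\eta_k/s)^r$. Integrating gives

$$\mathbb E(\nu-U_n)_+\le\frac{s_0n}{4m},\qquad\mathbb E(U_n-\nu)_+\le2\beta_k+s_0+8\eta_k.$$

The risk is thus at most $13Gn[\beta_k+\eta_k(m/n)^{1/r}]$, and Theorem 1 gives (c). Taking $\beta_k=0$ and $r=2+\lceil\log m\rceil$ gives the upper bound in (b). ∎

### A.4 Auxiliary Lemmas

**Lemma 1 (Regret of a UCB policy).** *For every $\epsilon\ge0$, the regret is at most*

$$2T\epsilon+2T\,\mathbb E_{P_*}Z+\sum_{g:\Delta_g>2\epsilon}\Delta_g\,\mathbb E_{P_g}\sigma(\Delta_g/2).$$

*Proof.* Draw all sample streams in advance, and let $Z$ refer to the optimal model. Steps with $\Delta_{g_t}\le2\max\{\epsilon,Z\}$ cost at most $2T(\epsilon+Z)$ in total.

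Consider any $g$ with a larger gap. The index of the optimal model always exceeds $F(P_*)-\Delta_g/2=F(P_g)+\Delta_g/2$. So $g$ is never picked again once its index is at most this level. It is therefore picked at most $\sigma(\Delta_g/2)$ times, with $\sigma$ computed from its own stream. ∎

**Lemma 2 (One model against a known score).** *Under the hypotheses of Theorem 2, suppose that a policy achieves $B$. For each rational $v\in(0,1)$, there is a randomized stopping time $\tau_v\in\{0,\dots,T\}$ for a single sample stream such that*

$$(v-F(P))\,\mathbb E_P\tau_v\le6B(P)/G\qquad\text{whenever }F(P)<v,\tag{5}$$

$$(F(P)-v)\,\mathbb E_P[T-\tau_v]\le3B(P)\qquad\text{whenever }F(P)>v.\tag{6}$$

*Proof.* **(1) A stopping time for each prior.** Let $\lambda$ be a finitely supported distribution on $\{P:F(P)<v\}$. Define a distribution $\xi$ by giving mass $\lambda(P)B_0/B(P)$ to each such $P$ and the remaining mass to $Q_v$. Then $\mathbb E_\xi B\le2B_0$.

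Choose $J$ uniformly from $\{1,\dots,G-1\}$, and use the given stream as arm $J$. Let arm $G$ be $Q_v$. Draw the other models independently from $\xi$, and simulate every arm except $J$. Run the policy for $T$ steps, and let $\tau$ be the number of pulls of arm $J$.

Whether $\tau>n$ is determined by the first $n$ samples of the stream and by independent randomness. So $\tau$ is a stopping time.

If the stream comes from $P$ with $F(P)>v$, then every other pull costs at least $F(P)-v$. The expected regret is at most $3B(P)$, which proves (6) for $\tau$.

Now draw the model of the stream from $\xi$ as well. Arms $1,\dots,G-1$ are then i.i.d., and $J$ is independent of the instance and of the run. The optimal model is $Q_v$, so the expected regret is at most $3B_0$. Arm $J$ carries a share $1/(G-1)\le2/G$ of it. Dividing by $B_0$ gives

$$\sum_P\lambda(P)\,\frac{(v-F(P))\,\mathbb E_P\tau}{B(P)}\le\frac6G.\tag{7}$$

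**(2) One stopping time for all priors.** Let $\mu$ be a probability measure dominating $\mathcal P$. Represent a stopping time by the functions $\phi_n(x_1,\dots,x_n)=\mathbb P(\tau>n\mid x_1,\dots,x_n)$. They satisfy $1\ge\phi_0\ge\dots\ge\phi_{T-1}\ge0$ almost everywhere. Conversely, such a sequence is realized by $\tau=\min\{n:\phi_n\le\omega\}\wedge T$, with $\omega$ uniform on $[0,1]$.

These sequences form a convex, weak-* compact subset of $\prod_{n<T}L^\infty(\mu^{\otimes n})$. On it, $\mathbb E_P\tau=\sum_n\int\phi_n\,dP^{\otimes n}$ is affine and continuous. The sequences satisfying (6) therefore form a compact convex set $\mathcal K$.

The minimax theorem (Fan, 1953) allows $\min$ and $\sup$ to be exchanged for a function that is affine in each of two convex variables, when the minimizing variable ranges over a compact set on which the function is continuous. Apply it to the left side of (7), with $\tau\in\mathcal K$. We obtain one element of $\mathcal K$ that satisfies (7) for all $\lambda$. Point masses $\lambda$ give (5). ∎

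## B PROOFS IN SECTION 5: FD-BASED SELECTION

### B.1 Proof of Theorem 3

**(1) $\varepsilon(n)\ge c/\sqrt n$ for $n\ge1$.** Choose a unit vector $x$ with $\langle x,\mu_{\rm r}\rangle\le0$. Along the path $\cos^2\theta\,\delta_0+\sin^2\theta\,\delta_x$, $0\le\theta\le\pi/2$, the endpoint values of FD differ by at least $1$.

Split the range of $\theta$ into $\lceil4\sqrt n\rceil$ equal parts. The endpoints $\theta,\theta'$ of some part have FD values at least $1/\lceil4\sqrt n\rceil$ apart. Their $n$-sample Hellinger affinity is $\cos^n(\theta-\theta')\ge0.9$. Le Cam's two-point bound proves the claim.

**(2) Scaling.** We show that for $N\ge1$ and $0\le k\le N$,

$$\varepsilon(k)\le C\sqrt{N/(k+1)}\ \varepsilon(N).\tag{8}$$

For $k\le3$, this follows from step (1), since FD is bounded. Otherwise put $h=\lfloor k/2\rfloor$ and $\alpha=h/(2N)$. Let $P'$ be the law of $\zeta(X-X')/2$, where $X,X'\sim P$ and $\zeta\sim\mathrm{Bernoulli}(\alpha)$ are independent. It lies in $\mathcal P$ and has mean zero and covariance $\alpha\Sigma/2$. Hence

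$$\mathrm{FD}(P')=\|\mu_{\rm r}\|^2+\operatorname{Tr}\Sigma_{\rm r}+\tfrac\alpha2\operatorname{Tr}\Sigma-\sqrt{2\alpha}\,\Phi(\Sigma).$$

From $h$ pairs of samples of $P$, we can simulate $N$ samples of $P'$, except with probability at most $2/h$ by Chebyshev's inequality. Sample means estimate $\operatorname{Tr}\Sigma$ and $\mathbb E\|X-\mu_{\rm r}\|^2$ with error $C/\sqrt k$.

Estimate $\mathrm{FD}(P')$, solve for $\Phi(\Sigma)$, and clip the result to its range $[0,1]$. This gives $\varepsilon(k)\le C\varepsilon(N)/\sqrt\alpha+C/\sqrt k$. Step (1) absorbs the last term and proves (8).

**(3) The equivalence.** Apply Corollary 1(c) with $r=2$, $\beta_k=0$ and (8) at $N=\lfloor m\rfloor$. This gives $R^*\le CT\varepsilon(N)$.

For the converse, apply Corollary 1(b) to the distributions on a finite $\gamma$-net of the ball. This subclass satisfies (A1) and (A2). Rounding to the net changes FD by $o(1)$ uniformly as $\gamma\to0$, because FD is uniformly continuous in the first two moments. The minimax error on the subclass is thus at least $\varepsilon(N)-o(1)$, and $R^*\ge cT\varepsilon(N)$.

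**(4) $\varepsilon(n)\le C(1+\rho)/\sqrt n$.** It suffices to estimate $\Phi(\Sigma)$ for $n\ge2$. Work on the range of $\Sigma_{\rm r}$. From $h=\lfloor n/2\rfloor$ pairs, form copies $z_i$ of $z=\Sigma_{\rm r}^{1/2}(X-X')/2$. Put

$$M=\mathbb Ezz^\top+\Sigma_{\rm r}/h,\qquad E=\frac1h\sum_iz_iz_i^\top-\mathbb Ezz^\top,\qquad\psi(t)=\operatorname{Tr}[(M+tE)^{1/2}].$$

The value $\psi(1)$ is computable from the data. By monotonicity and subadditivity of $A\mapsto\operatorname{Tr}[A^{1/2}]$ on positive semidefinite matrices, $|\psi(0)-\Phi(\Sigma)/\sqrt2|\le\rho/\sqrt h$.

Since $\|(X-X')/2\|\le1$, for every $a$ we have

$$\mathbb E(z^\top M^{-a}z)^2\le\mathbb E\|\Sigma_{\rm r}^{1/2}M^{-a}z\|^2\le\operatorname{Tr}[\Sigma_{\rm r}M^{1-2a}].\tag{9}$$

Now $\psi'(0)=\frac12\operatorname{Tr}[M^{-1/2}E]$, so (9) with $a=1/2$ gives $\mathbb E|\psi'(0)|\le1/\sqrt h$.

Next, $-\psi''(t)=q(M+tE)$, where

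$$q(A)=\frac1{2\pi}\int_0^\infty\operatorname{Tr}\big[((A+uI)^{-1}E)^2\big]\frac{du}{\sqrt u}.$$

The function $q$ is decreasing in the semidefinite order and homogeneous of degree $-3/2$. Since $M+tE\succeq(1-t)M$, Taylor's formula gives $|\psi(1)-\psi(0)-\psi'(0)|\le2q(M)$.

In an eigenbasis of $M$, with eigenvalues $\theta_i$,

$$q(M)=\frac12\sum_{i,j}\frac{E_{ij}^2}{\sqrt{\theta_i\theta_j}(\sqrt{\theta_i}+\sqrt{\theta_j})}\le\frac14\|M^{-3/8}EM^{-3/8}\|_F^2.$$

Using (9) with $a=3/4$, and then $M\succeq\Sigma_{\rm r}/h$, we obtain

$$\mathbb Eq(M)\le\frac{\operatorname{Tr}[\Sigma_{\rm r}M^{-1/2}]}{4h}\le\frac{\rho}{4\sqrt h}.$$

So $\sqrt2\,\psi(1)$ has the required error.

**(5) $\varepsilon(n)\ge c\rho/\sqrt{n\log(ed)}$ for $n\ge d$.** By step (1), we may assume that $\rho$ exceeds a large constant. Then $d\ge\rho^2$ is large too. Let $(\lambda_i,u_i)$ be the eigenpairs of $\Sigma_{\rm r}$.

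Draw $W_1,\dots,W_d$ independently from one of the two laws in Lemma 3, with $f(x)=\sqrt x$. Put $\omega^2=\kappa/(2n)$. Give weight $1$ to the origin and weight $\omega^2W_i/2$ to each of $\pm u_i$, and normalize. With $s=\omega^2\sum_iW_i$ and $t=\omega\sum_i\sqrt{\lambda_iW_i}$,

$$\mathrm{FD}=\|\mu_{\rm r}\|^2+\operatorname{Tr}\Sigma_{\rm r}+\frac s{1+s}-\frac{2t}{\sqrt{1+s}}.$$

This is $C$-Lipschitz on the convex region $0\le t\le\sqrt s$, which contains $(s,t)$.

Both $s$ and $t$ have standard deviation at most $\omega$. The mean of $s$ is at most $1$ and is the same under both priors. The means of $t$ differ by at least $c_0\omega\rho$. So, with probability $0.9$, FD lies within $C\omega$ of a center determined by the prior, and the two centers are at least $c_0\omega\rho$ apart.

Take Poisson counts with means $2n$ times the weights. The count on axis $i$ has mean $\kappa W_i$. The signs and the count at the origin carry no information. The testing argument after Lemma 3 gives $\varepsilon(n)\ge c\omega\rho$.

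Steps (1), (4) and (5), inserted into step (3), give the explicit bounds. ∎

### B.2 Auxiliary Lemma

**Lemma 3 (Two indistinguishable priors).** *Let $f(x)$ be $\sqrt x$ or $x\log x$. For $d\ge2$, put $L=\lceil2\log d\rceil$ and $\kappa=1/(20L)$. There are random variables $W^\pm\in[0,L^2]$ such that*

$$\mathbb EW^+=\mathbb EW^-\le1,\quad\mathbb E(W^\pm)^2\le1,\quad\mathbb E|f(W^\pm)|\le1,\quad\mathbb Ef(W^+)-\mathbb Ef(W^-)\ge c_0,$$

*where $c_0>0$ is universal. The mixtures $\mathrm{Poi}(\kappa W^+)$ and $\mathrm{Poi}(\kappa W^-)$ are within $d^{-2}$ in total variation.*

*Proof.* Suppose that a polynomial $q$ of degree at most $L$ satisfies $|q-f|\le\delta(1+x^2)$ on $[0,L^2]$, with $\delta\le1$. We first show that $\delta\ge c_0$.

Let $k(x)=(1-\mathsf T_L(1-2x/L^2))/(2x)$, where $\mathsf T_L$ is the Chebyshev polynomial. This is a polynomial of degree $L-1$, with $k(0)=1$ and $0\le k\le\min\{1,1/x\}$ on $[0,L^2]$. Since $|f|\le1+x^2$, we have $|qk^2|\le4$ there.

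Markov's inequality for polynomial derivatives gives $|(qk^2)'|\le72$ and $|(k^2)'|\le8$. On $[0,1/16]$, it follows that $k^2\ge1/2$ and $|q'|\le C$. Hence $|f(x)|\le Cx+3\delta$ on that interval. Since $|f(x)|/x\to\infty$ as $x\to0$, this forces $\delta\ge c_0$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $[0,L^2]$ that annihilates polynomials of degree at most $L$ and satisfies

$$\int(1+x^2)\,d|\pi|=1,\qquad\int f\,d\pi\ge c_0.$$

Its positive and negative parts have equal mass. Complete them to probability measures by adding mass at $0$, and let these be the laws of $W^\pm$. The moment claims follow, and the first $L$ moments agree.

Finally, expand each Poisson probability as a power series in its mean. The terms of degree at most $L$ cancel. The total variation distance is therefore at most

$$\sum_{j>L}\frac{(2\kappa L^2)^j}{j!}\le\sum_{j>L}(e/10)^j\le e^{-L}.\qquad∎$$

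**The testing argument.** Independent Poisson counts, listed in random order, form an i.i.d. sample from the normalized weights, conditionally on their total. When at most $d$ coordinates are drawn as in Lemma 3, the two laws of the counts are within $1/d$ in total variation.

Suppose that $d\ge10$ and that each of the following has probability at least $0.9$ under each prior:

- the total count is at least $n$;
- the score is within $\Delta/4$ of a center determined by the prior, where the two centers are $\Delta$ apart.

An $n$-sample estimator with error below $\Delta/40$ would then identify the prior with probability at least $0.7$. This is impossible, so $\varepsilon(n)\ge\Delta/40$.

## C PROOFS IN SECTION 6: IS-BASED SELECTION

### C.1 Proof of Theorem 4

**(1) An estimator.** Let $p=\mathbb EX$ and

$$A=\log d-\log\mathrm{IS}(P)=\sum_ip_i\log(dp_i)+\mathbb EH(X).$$

Both terms are nonnegative, and $A\le\log d$. Given $k\ge1$ samples, estimate the second term by its sample mean. The variance is at most $A\log d/k$.

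For the first term, draw one class label from each sample. With $n=k/4$, form two independent Poisson samples, with counts $N_i,N_i'\sim\mathrm{Poi}(np_i)$. They require more than $k$ samples with probability at most $2/k$. We analyze the estimator on an unlimited stream and account for this event in step (2).

Use the estimate $\frac1n\sum_i[\chi(N_i,N_i')+N_i\log(d/n)]$, with $\chi$ from Lemma 4. Its error is

$$\frac1n\sum_iD_i+\frac1n\sum_{i:p_i>0}(N_i-np_i)(1+\log(dp_i)),$$

where the $D_i$ are independent and are as in that lemma.

On $[0,1]$, both $x|\log x|$ and $x\log^2x$ are at most $1$. Splitting according to the sign of $\log(dp_i)$ therefore gives

$$\sum_ip_i\log^2(dp_i)\le(A+1)\log d+1.$$

Combining the two estimates, we obtain $\widehat A=A+b+\xi$, where $b=\frac1n\sum_i\mathbb ED_i$ and

$$|b|\le\frac{Cd}{k\log d},\qquad\mathbb E|\xi|\le C\Big(\sqrt{\frac{(1+A)\log d}k}+\frac{d^{0.6}}k\Big).\tag{10}$$

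**(2) Upper bounds.** Estimate IS by $d\exp(-\widehat A_+)$. We have

$$\big|e^{-\widehat A_+}-e^{-A}\big|\le|b|+\big|e^{-(A+\xi)_+}-e^{-A}\big|\le|b|+\frac{3|\xi|}{1+A}.$$

For the last step, bound the second difference by $e^{-A/2}|\xi|$ when $|\xi|\le A/2$, and by $\min\{1,|\xi|\}$ otherwise.

If the Poisson samples cannot be formed, output $1$. This adds at most $2d/k$ to the expected error. Corollary 1(c) therefore applies with

$$\beta_k=\frac{Cd^2}{k\log d},\qquad\eta_k=Cd\Big(\sqrt{\frac{\log d}k}+\frac{d^{0.6}}k\Big),$$

and with $\beta_0=d$, $\eta_0=0$. Taking $r=8$ gives

$$R^*\le CGd\Big(\frac d{\log d}+\sqrt{m\log d}+d^{0.6}m^{1/8}\Big).$$

The last term is absorbed by the others, since $d^{0.6}m^{1/8}\le d^{0.8}+\sqrt m$. Trivially, $R^*\le dT$ as well.

For $\log\mathrm{IS}$, use $\log d-\widehat A$ and put $A\le\log d$ in (10). The same calculation gives the stated upper bound.

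**(3) The square-root terms are necessary.** Restrict to one-hot vectors. This subclass satisfies (A1) and (A2), and on it $\mathrm{IS}=e^{H(p)}$. Let $p_\gamma$ put mass $\gamma$ on one class and spread the rest uniformly over the others. Then

$$\frac{d}{d\gamma}H(p_\gamma)=-\log\frac{\gamma(d-1)}{1-\gamma},\qquad\mathrm{KL}(p_{\gamma+t}\|p_\gamma)\le\frac{t^2}{\gamma(1-\gamma)}.$$

Apply the two-point bound in $[2/3,3/4]$ with $t=c/\sqrt n$. For both scores, this gives $\varepsilon(n)\ge c\log d/\sqrt n$. By Corollary 1(b), it proves the square-root term for $\log\mathrm{IS}$. It also proves all the lower bounds when $d$ is below any fixed constant.

Now let $d$ be large and $\gamma\in[1/\log d,2/\log d]$. Here $e^{H(p_\gamma)}\ge cd$, and the derivative has magnitude at least $\frac12\log d$. Taking $t=\min\{1/\log d,(4n\log d)^{-1/2}\}$ gives, for IS,

$$\varepsilon(n)\ge cd\min\{1,\sqrt{\log d/n}\}.$$

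Hence $R^*\ge cd\min\{T,\sqrt{GT\log d}\}$.

**(4) The bias terms are necessary.** Let $d$ be large and $h=\lfloor d/2\rfloor$. Draw $w_1,\dots,w_h$ independently from one of the two laws in Lemma 3, with $f(x)=x\log x$. Set the other $w_i$ to $1$. With $S=\sum_iw_i\ge d/2$ and $p=w/S$,

$$H(p)=\log S-\frac1S\sum_{i\le h}f(w_i).$$

The mean $\bar S\in[d/2,d]$ of $S$ is the same under both priors. All summands are bounded by powers of $\log d$. By Chebyshev's inequality, with probability $1-o(1)$,

$$H(p)=\log\bar S-\frac h{\bar S}\,\mathbb Ef(W^\pm)+o(1).$$

The two centers are at least $c_0/3$ apart, and both are within $2$ of $\log d$. Their exponentials are therefore at least $cd$ apart.

Poisson counts with means $\kappa w_i$ total at least $\kappa d/4$ with probability $1-o(1)$. For $n\le\kappa d/4$, the testing argument in B.2 gives $\varepsilon(n)\ge cd$ for IS and $\varepsilon(n)\ge c$ for $\log\mathrm{IS}$.

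Corollary 1(b) now gives $R^*\ge cd\min\{T,Gd/\log d\}$ for IS, and the same bound without the factor $d$ for $\log\mathrm{IS}$. Together with step (3), this proves the theorem. ∎

### C.2 Auxiliary Lemma

The following is a version of the estimator of Jiao et al. (2015) and Wu and Yang (2016), with its linear part separated out.

**Lemma 4 (Estimating $\lambda\log\lambda$).** *For each $d\ge2$, there is a function $\chi$ with the following property. For every $\lambda\ge0$ and independent $N,N'\sim\mathrm{Poi}(\lambda)$, the variable*

$$D=\chi(N,N')-\lambda\log\lambda-(N-\lambda)(1+\log\lambda)$$

*satisfies $|\mathbb ED|\le C/\log d$ and $\mathbb ED^2\le Cd^{0.2}$. At $\lambda=0$, we set $D=\chi(0,0)$.*

*Proof.* Let $L=\max\{2,\lfloor(\log d)/30\rfloor\}$, $\Lambda=40L$ and $y=\lambda/\Lambda$. We use the classical fact that some polynomial of degree $L$ approximates $y\log y$ within $C/L^2$ on $[0,1]$ (see Wu and Yang, 2016). Expanding it in shifted Chebyshev polynomials shows that its coefficients have absolute sum at most $C6^L$. After rescaling, we obtain coefficients $c_j$ with $\sum_j|c_j|\le C7^L$ and

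$$\Big|\sum_{j\le L}c_jy^j-\lambda\log\lambda\Big|\le C/L\qquad(0\le y\le1).$$

With $(N)_j$ the falling factorial, define

$$\chi(N,N')=\begin{cases}\sum_jc_j(N)_j/\Lambda^j,&N'\le L,\\ N\log N-\frac12,&N'>L.\end{cases}$$

Let $D^{(0)}$ and $D^{(1)}$ be the corresponding expressions for $D$. Both are independent of $N'$.

**(1) The polynomial branch.** We have $\mathbb E(N)_j=\lambda^j$ and

$$\mathbb E(N)_j^2=\lambda^j\,\mathbb E(N+j)_j\le(\lambda+j)^{2j}.$$

Hence $\|D^{(0)}\|_2\le C[7(1+y)]^L$.

For $y\le1$, we get $|\mathbb ED^{(0)}|\le C/L$ and $\mathbb E(D^{(0)})^2\le Ce^{6L}$. For $y>1$, we have $\mathbb E(D^{(0)})^2\le Ce^{6yL}$ and $\mathbb P(N'\le L)\le e^{L-\lambda/2}=e^{L-20yL}$. In that case the branch contributes at most $Ce^{-13L}$ to each moment.

**(2) The plug-in branch.** Here $D^{(1)}=N\log(N/\lambda)-(N-\lambda)-\frac12$. For $\lambda\ge1$, the bound $0\le D^{(1)}+\frac12\le(N-\lambda)^2/\lambda$ gives $\mathbb E(D^{(1)})^2\le C$. For $\lambda<1$, the same holds because $\lambda\log^2\lambda$ is bounded.

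For all $x\ge0$, Taylor's formula gives

$$\big|x\log x-(x-1)-\tfrac12(x-1)^2+\tfrac16(x-1)^3\big|\le\tfrac13(x-1)^4.$$

Taking $x=N/\lambda$ when $\lambda\ge1$, and using the second moment otherwise, we get $|\mathbb ED^{(1)}|\le C/(1+\lambda)$. Since $\mathbb P(N'>L)\le\lambda/L$, this branch contributes at most $C/L$ to the mean.

Finally, $1/L\le C/\log d$ and $e^{6L}\le Cd^{0.2}$. ∎
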